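# Which set functions come from bin packing? A characterization for small demands, with applications to non-additive network design

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Unsplittable Non-Additive Capacitated Network Design (UNACND) problem, the number of modules on an arc is the bin packing number $BP$ of the commodities that use it. We ask which set functions can be written as $S\mapsto BP(F\cup S)-BP(F)$ for a fixed background traffic $F$. Let $C$ be the module capacity and let $q\ge 6$ be an integer. For any rational demands strictly between $C/(q+1)$ and $C/q$, we prove that three obvious necessary conditions are also sufficient: the function is monotone, it respects the order of the demands, and $q$ commodities cost at most one module. This statement is false for $q=2$.

We deduce that the polyhedron of every unitary step monotonically increasing set function is an affine section of a Bin Packing polyhedron. We also deduce that every single-path network design problem with monotone integer set functions on its arcs is simulated exactly by a UNACND instance, and that Min Set inequalities and the configuration linear program together leave an unbounded additive gap on four nodes. The background may contain large demands, and our bound on its size is a tower of exponentials. The results are therefore structural and are not polynomial reductions.

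**Keywords:** Capacitated network design; Set functions; Bin packing; Polyhedra; Universality

## 1. Introduction

In some optical networks, a commodity must follow one path and must fit into one module on each arc of that path. The capacities of the modules then cannot be added, and dimensioning an arc is a bin packing problem. Benhamiche, Mahjoub, Perrot and Uchoa [1] introduced this model, the *Unsplittable Non-Additive Capacitated Network Design* (UNACND) problem. They solved it by Branch-and-Cut, using inequalities for the polyhedron $P_{BP}$ associated with one arc.

Their analysis retains one property of the Bin Packing function: adding a commodity increases its value by zero or one. They call such functions *unitary step monotonically increasing* and obtain two families of valid inequalities, *Min Set I* and *Min Set II*, for the polyhedra of all of them. This raises a basic question. How much is lost in this abstraction? Bin packing is defined by a single linear capacity constraint and is closely approximated by a convex function. One might expect it to obey further laws, and these laws to give further cuts.

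Arc-set polyhedra have mostly been studied for additive capacities. Brockmüller et al. [2] introduced the $c$-strong inequalities, which were investigated further by van Hoesel et al. [3] and by Atamtürk and Rajan [4]. Chen et al. [5] gave an exact separation algorithm, and Greening et al. [6] derived inequalities for a binary reformulation. In the additive case, the number of modules is a linear function rounded up.

For bin packing, the natural convex approximation is the configuration linear program of Gilmore and Gomory [7]. Hoberg and Rothvoss [8] proved that its additive error is at most logarithmic, and Scheithauer and Terno [9] conjectured that it is less than two. This conjecture was disproved by OpenAI [10], who showed that the error is unbounded. Doron-Arad [11] obtained an error of order $\log^* n$ with three items per bin, and the preprint [12] reaches order $\sqrt{\log n/\log\log n}$ on $n$ items. These results show that the Bin Packing function can be far from convex, but they do not determine which functions it can produce. Universality theorems are known for other polyhedra, such as traveling salesman polytopes [13] and three-way transportation polytopes [14]. We know of no such theorem for the Bin Packing function.

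**Our contribution.** We study the *residual functions* $S\mapsto BP(F\cup S)-BP(F)$, where $F$ is a fixed set of background commodities. Their polyhedra are the unbounded faces of Bin Packing polyhedra. Let $q\ge6$, and fix any rational demands strictly between $1/(q+1)$ and $1/q$ of the capacity. Our main result (Theorem 1) is that the residual functions on these commodities are exactly the integer functions that vanish on the empty set and obey three rules:

- adding a commodity does not lower the cost;
- replacing a commodity by one that is at least as large does not lower the cost;
- adding $q$ commodities costs at most one module.

In this range, bin packing has no other law. For $q=2$ it does, and we exhibit one (Proposition 4).

We then return to the framework of [1].

- The polyhedron of every unitary step monotonically increasing function is an affine section of a Bin Packing polyhedron (Theorem 2). If conflicts between commodities are allowed, it is a face (Theorem 3).
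- Every single-path network design problem with monotone integer set functions on its arcs is simulated exactly by a UNACND instance on a subdivision of its network (Theorem 4).
- The additive gap of the UNACND relaxation on four nodes remains unbounded after adding all homogeneous arc inequalities and all arc inequalities with a fixed number of distinct coefficients (Theorem 5). This covers both Min Set families.

The unboundedness of the configuration gap follows from one choice of function in Theorem 1. Our backgrounds are very large, however, and we do not improve the growth rate in [12].

Two ideas in the proof come from [10]. One is to read bins as intervals whose overlap is controlled by prefix counts. The other is to use a tree with more branches than the available resources can spoil. Nested intervals that force many machines go back to Chuzhoy and Naor [15]. The new ingredients are a scheduling system whose feasible loads, within any given box, form an arbitrary prescribed upper set, and an encoding of it that is exact to the last module.

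Section 2 defines residual functions and gives the necessary conditions. Section 3 constructs the scheduling system, and Section 4 applies it to the Bin Packing function. Section 5 treats set function polyhedra, and Section 6 treats the UNACND problem. Section 7 lists open questions.

## 2. The UNACND problem and its residual functions

We scale the module capacity to $1$ and take all demands to be rational numbers in $(0,1]$. Integer data are recovered by multiplying by a common denominator. For a set $S$ of commodities, $BP(S)$ is the least number of modules that can hold $S$ when no commodity is split.

A UNACND instance consists of a bi-directed graph with arc costs $c_e\ge0$ and a set $K$ of commodities, each with an origin, a destination and a demand. One path must be chosen for each commodity so as to minimize $\sum_e c_e\,BP(S_e)$, where $S_e$ is the set of commodities using arc $e$. The number of available modules is not limited.

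Let $x^S$ denote the incidence vector of $S$. For a function $f:2^E\to\mathbb Z_+$, put
$$P_f=\operatorname{conv}\{(x^S,y): S\subseteq E,\ y\in\mathbb Z,\ y\ge f(S)\}.$$
This polyhedron is full dimensional. The function $f$ is *unitary step monotonically increasing*, or *unitary step* for short, if $f(\emptyset)=0$ and $f(S\cup\{i\})-f(S)\in\{0,1\}$ for all $S$ and $i$.

The aggregated formulation of [1] combines flow conservation with the constraint $(x_e,y_e)\in P_{BP}$ on each arc. The Min Set inequalities are valid inequalities of the form $\sum_{k\in S}x_k\le ty+p$, with $t=1$ for type I and $t\ge2$ for type II.

### 2.1. Residual functions

Let $E=\{1,\dots,n\}$, $n\ge1$, be a set of commodities with demands $D^1,\dots,D^n$.

**Definition 1.** A *background* is a finite set $F$ of commodities disjoint from $E$. Its *residual function* is
$$BP_F(S)=BP(F\cup S)-BP(F),\qquad S\subseteq E.$$

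Consider the Bin Packing polyhedron of $F\cup E$. Its face defined by $x_k=1$, $k\in F$, is $P_{BP_F}$ translated by $BP(F)$ in the $y$ direction. Conversely, an unbounded face contains the $y$ direction, so it is obtained by fixing some variables $x_k$ to $0$ or $1$. Describing residual functions thus amounts to describing unbounded faces.

### 2.2. Admissible functions

**Definition 2.** Let $q$ be a positive integer. A function $f:2^E\to\mathbb Z$ with $f(\emptyset)=0$ is *$q$-admissible* if

(i) $f(S)\le f(T)$ whenever $S\subseteq T$;

(ii) $f(S\cup\{j\})\le f(S\cup\{i\})$ whenever $i,j\notin S$ and $D^j\le D^i$;

(iii) $f(S\cup T)\le f(S)+1$ whenever $|T|\le q$.

This notion depends only on the order of the demands.

**Proposition 1.** *If every demand in $E$ is at most $1/q$, then every residual function on $E$ is $q$-admissible.*

**Proof.** A packing remains feasible when a commodity is deleted or is replaced by one that is no larger. Any $q$ commodities of $E$ fit into one new module. □

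Let $s_1>\dots>s_m$ be the distinct demands in $E$. Define
$$N_0(S)=0,\qquad N_a(S)=|\{i\in S: D^i\ge s_a\}|\quad(1\le a\le m),$$
$$\delta(S,T)=\max_{0\le a\le m}\bigl(N_a(S)-N_a(T)\bigr)\ge0 .$$

**Proposition 2.**

(a) *If $f$ is $q$-admissible, then $f(S)\le f(T)+\lceil\delta(S,T)/q\rceil$ for all $S,T\subseteq E$.*

(b) *Let $T_1,\dots,T_r\subseteq E$, and let $\theta_1,\dots,\theta_r$ be integers with minimum $0$. Then*
$$g(S)=\min_{1\le\ell\le r}\bigl(\theta_\ell+\lceil\delta(S,T_\ell)/q\rceil\bigr)$$
*is $q$-admissible.*

**Proof.** (a) Delete the $\delta(S,T)$ largest elements of $S$ to obtain $S'$. By (iii), $f(S)\le f(S')+\lceil\delta(S,T)/q\rceil$. For every $a$ we have $N_a(S')\le N_a(T)$, and hence $N_a(S'\setminus T)\le N_a(T\setminus S')$. So the $j$-th largest element of $S'\setminus T$ is no larger than the $j$-th largest element of $T\setminus S'$. Exchanging these elements one at a time by (ii), and then using (i), gives $f(S')\le f(T)$.

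(b) Each term is a nondecreasing function of the numbers $N_a(S)$, and it grows by at most one when each of them grows by at most $q$. So each term satisfies (i)–(iii), and so does the minimum. Finally, $\delta(\emptyset,T_\ell)=0$ gives $g(\emptyset)=0$. □

## 3. Interval scheduling with prescribed loads

Let $I_0,\dots,I_m$ be pairwise disjoint nonempty intervals $I_a=[l_a,r_a)$ with rational ends. We call them *windows*. A *scheduling system* consists of a finite set $Q$ of rational points in the windows and a finite set $J$ of jobs with rational lengths $w_j>0$.

A *schedule* starts some of the jobs at distinct points of $Q$. A job $j$ started at $p$ occupies $[p,p+w_j)$. The *load* at $t$ is the number of jobs occupying $t$. The schedule *respects* $\kappa\in\mathbb Z^{m+1}$ if, for every $a$, the load is at most $\kappa_a$ throughout $I_a$.

Any job may start at any point, as the application to bin packing requires. Even so, the feasible load vectors can be prescribed, and in a way that survives the omission of many jobs.

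**Proposition 3.** *Let $U\subseteq\mathbb Z_+^{m+1}$ be closed upwards, and let $R$ be a positive integer. There is a scheduling system with $|J|\le|Q|$ such that:*

(a) *for every $\kappa\in U$, some schedule of all the jobs respects $\kappa$ and has load zero outside the windows;*

(b) *if every entry of $\kappa$ is at most $R$, and some schedule that omits at most $R$ jobs respects $\kappa$, then $\kappa\in U$.*

### 3.1. Construction

We create points and jobs in steps, and write $Q_h$ for the set of points present after step $h$. Each point has a *depth*. Initially $Q_0=\{l_0,\dots,l_m\}$, these points have depth $0$, and $\varepsilon_0=\min_a(r_a-l_a)$.

The steps are indexed by a tree. A *node* of the tree is a tuple $v=(p_0,\dots,p_m)$ of points with $p_a\in I_a$. Its *state* $\sigma(v)$ is the vector of their depths. The node is *active* if $\sigma(v)\notin U$ and every entry of $\sigma(v)$ is at most $R$. The root is $(l_0,\dots,l_m)$.

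Active nodes are processed in breadth-first order. At step $h\ge1$, let $v_h=(p_0,\dots,p_m)$ be the node being processed, and put
$$\nu_h=R(|Q_{h-1}|+1)+1,\qquad \varepsilon_h=\frac{\varepsilon_{h-1}}{2\nu_h+1}.$$

1. Create $\nu_h$ jobs of length $2\varepsilon_h$. They form *class* $h$.
2. For each $a$, create the points $p_a+i\varepsilon_h$, $1\le i\le2\nu_h$. Their *parent* is $p_a$, and their depth is one more than that of $p_a$.
3. For each new point, say in $I_a$, give $v_h$ a child in which this point replaces $p_a$.

The entries of the state of a node in generation $g$ sum to $g$. Hence no node beyond generation $R(m+1)$ is active. Each generation is finite, so the construction stops. Let $Q$ and $J$ be the final sets. Each step creates more points than jobs, so $|J|\le|Q|$.

For $p\in Q_h$, call $[p,p+\varepsilon_h)$ the *$h$-cell* of $p$. Step $h$ partitions the $(h-1)$-cell of each $p_a$ into the $h$-cell of $p_a$ and the $h$-cells of the new points in $I_a$. The cell of every other point shrinks. By induction, we obtain the following.

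**(C1)** For each $h$, the $h$-cells are pairwise disjoint, each lies in a window, and every point of $Q$ lies in one of them.

If $p$ is created at step $h$, with $h=0$ for $p\in Q_0$, call its $h$-cell its *home* $H(p)$.

**(C2)** The home of a point lies in the home of its parent. Distinct points of equal depth have disjoint homes.

The first assertion follows from the partition just described. For the second, let $p$ be created at step $h$, and let $p'\ne p$ be created at step $h$ or later. Follow parents from $p'$ until a point $p''\in Q_h$ is first reached, with $p''=p'$ if $p'\in Q_h$. Then $H(p')$ lies in the $h$-cell of $p''$. If $H(p')$ meets $H(p)$, then $p''=p$ by (C1), so $p'$ is deeper than $p$.

### 3.2. Proof of Proposition 3

(a) Let $\kappa\in U$, and consider an active node $v_h=(p_0,\dots,p_m)$. Since $\sigma(v_h)\notin U$ and $U$ is closed upwards, there is an index $a$ with $\sigma_a(v_h)<\kappa_a$. Start the jobs of class $h$ at the points $p_a+i\varepsilon_h$ with $i$ odd. These jobs tile the homes of the $2\nu_h$ points created in $I_a$ at step $h$, whose depth lies between $1$ and $\kappa_a$.

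Do this for every $h$. The load at $t\in I_a$ is then at most the number of points of depth $1,\dots,\kappa_a$ whose homes contain $t$. By (C2), this number is at most $\kappa_a$. All the jobs stay inside the windows.

(b) Fix a schedule as in the statement. Call a node $v=(p_0,\dots,p_m)$ *covered* if, for every $a$, at least $\sigma_a(v)$ scheduled jobs occupy all of $H(p_a)$ and belong to classes created at proper ancestors of $v$. The root is covered. Every covered node satisfies $\sigma(v)\le\kappa$.

We claim that a covered active node $v_h=(p_0,\dots,p_m)$ has a covered child. Call an $h$-cell *good* if it is the cell of a point $p_a+i\varepsilon_h$ with $0\le a\le m$ and $0\le i<2\nu_h$. There are as many good cells as points created at step $h$. So exactly $|Q_{h-1}|$ of the $h$-cells are not good.

The jobs of class $h$ that start in a given $h$-cell all occupy the last of their starting points. That point lies in a window, so there are at most $R$ such jobs. At least $\nu_h-R=R|Q_{h-1}|+1$ jobs of class $h$ are scheduled, and by (C1) each starts in an $h$-cell. Hence one of them starts in a good cell, say that of $p_a+i\varepsilon_h$.

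This job has length $2\varepsilon_h$, so it occupies the whole home of the new point $p'=p_a+(i+1)\varepsilon_h$. Since $H(p')\subseteq H(p_a)$, the child in which $p'$ replaces $p_a$ is covered. This proves the claim.

Descending from the root, we reach a covered node $v$ that is not active. Since $\sigma(v)\le\kappa$, no entry of $\sigma(v)$ exceeds $R$. Therefore $\sigma(v)\in U$, and so $\kappa\in U$. □

## 4. Application to the Bin Packing function

**Theorem 1.** *Let $q\ge6$ be an integer, and let $E$ be a set of commodities with rational demands strictly between $1/(q+1)$ and $1/q$. A function $f:2^E\to\mathbb Z$ is the residual function of some background if and only if it is $q$-admissible.*

**Proof.** *Necessity* is Proposition 1.

*Sufficiency.* Let $f$ be $q$-admissible. Choose a rational $\alpha$ with $1/(q+1)<\alpha<s_m$. Put $s_0=1/q$ and $s_{m+1}=\alpha$, and take the windows
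$$I_a=[s_{a+1},s_a),\qquad a=0,\dots,m.$$
They partition $[\alpha,1/q)$. For $t\in I_a$ and $S\subseteq E$, exactly $N_a(S)$ elements of $S$ have demand greater than $t$.

Put $L=qf(E)$. For $S\subseteq E$ and $y\in\mathbb Z_+$, define $\kappa(S,y)\in\mathbb Z_+^{m+1}$ by
$$\kappa_a(S,y)=n+qy-N_a(S).$$
Apply Proposition 3 with
$$U=\{\kappa:\ \kappa\ge\kappa(T,f(T))\text{ for some }T\subseteq E\},\qquad R=n+3L.$$
Let $(Q,J)$ be the resulting system, and let $Q(t)$ be the number of points of $Q$ greater than $t$.

*The background.* Let $Z$ be the multiset made of $Q$ and $L+n$ copies of $1/q$. Put $B=|Z|=|Q|+L+n$. The background $F$ has three kinds of items.

- *Small* items: one of demand $p$ for each $p\in Q$, and $L$ of demand $1/q$.
- *Medium* items: one of demand $2\alpha+w_j$ for each $j\in J$, and $B-|J|$ *dummy* items of demand $2\alpha$. We give the dummy items length $w=0$.
- *Large* items: one of demand $1-2\alpha-z$ for each $z\in Z$. We call $z$ its *deadline*.

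The commodities of $E$ also count as small. There are $B$ medium items and $B$ large items.

A large item has demand greater than $1-3/q\ge1/2$, so no two large items share a module. A small item of demand $b$, a medium item of length $w$ and a large item of deadline $z$ fit together exactly when $b+w\le z$. For $t\in[\alpha,1/q)$,
$$\#\{z\in Z: z>t\}=Q(t)+L+n. \tag{1}$$
We show that $BP(F\cup S)=B+f(S)$ for every $S\subseteq E$. The case $S=\emptyset$ then gives $BP(F)=B$, and the theorem follows.

*Upper bound.* Let $y=f(S)$, so that $qy\le L$. Pack $qy$ small items of demand $1/q$ into $y$ modules. There remain $|Q|+L-qy+|S|\le B$ small items.

By Proposition 3(a), some schedule of all the jobs respects $\kappa(S,y)$ and stays inside the windows. If job $j$ starts at $p$, pair the small item of $p$ with the medium item of $j$. Pair each other remaining small item with its own dummy item. Every pair satisfies $b+w\le1/q$.

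Match the pairs, in decreasing order of $b+w$, to the large items, in decreasing order of deadline. All the resulting triples fit provided that, for every real $t$, there are at least as many deadlines above $t$ as pairs with $b+w>t$. This is clear for $t<\alpha$ and for $t\ge1/q$. For $t\in I_a$, a pair with $b+w>t$ either has $b>t$ or contributes to the load at $t$. The number of these pairs is at most
$$\bigl(Q(t)+L-qy+N_a(S)\bigr)+\kappa_a(S,y)=Q(t)+L+n,$$
as required by (1). Put each unused dummy item with its own unused large item. This packs $F\cup S$ into $B+y$ modules.

*Lower bound.* Take an optimal packing of $F\cup S$, with $B+y$ modules. Exactly $B$ modules contain a large item. By the upper bound, $0\le y\le f(S)$, so $qy\le L$.

Give weight $1$ to small items, weight $2$ to medium items and weight $0$ to large items. The demand of an item is at least $\alpha$ times its weight. A module without a large item has weight at most $q$, because $(q+1)\alpha>1$. A module with a large item has weight at most $3$, because the room beside that item is $2\alpha+z<4\alpha$.

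Call a module *full* if it contains a large item and has weight $3$. Let $\varphi$ be the number of full modules, and let $M$ be the number of small items in $F\cup S$. Counting weight gives
$$2B+M\le 2B+\varphi+qy.$$
Beside its large item, a full module contains either one small and one medium item, or three small items. Mark one small item in each full module. At most $M-\varphi\le qy$ small items are unmarked.

In a full module, let $b$ be the demand of the marked item and $z$ the deadline. The other small or medium items have total demand at least $2\alpha$, so $b\le z$.

Now define a schedule. Start job $j$ at $p\in Q$ whenever the medium item of $j$ and the small item of $p$ share a full module. In that case $p+w_j\le z$. For $t\in I_a$, the load at $t$ is therefore at most the number of full modules with $b\le t<z$. Since $b\le z$ in every full module, this number equals
$$\#\{\text{full modules with }z>t\}-\#\{\text{full modules with }b>t\}.$$
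The first term is at most $Q(t)+L+n$, by (1). The second is at least $Q(t)+L+N_a(S)-qy$, since at most $qy$ small items are unmarked. The load is thus at most $n+qy-N_a(S)$, and the schedule respects $\kappa(S,y)$.

Next we count the omitted jobs. At most $L$ small items are unmarked. Each full module with three small items contains two unmarked ones, so there are at most $L/2$ such modules. Hence at least $|Q|-2L$ small items of $Q$ share a full module with a medium item. At most $B-|Q|+2L=R$ medium items are not used in this way, so at most $R$ jobs are omitted.

Every entry of $\kappa(S,y)$ is at most $n+L\le R$. By Proposition 3(b), there is a set $T\subseteq E$ with $\kappa(S,y)\ge\kappa(T,f(T))$. This says that $\delta(S,T)\le q(y-f(T))$. Proposition 2(a) now gives $f(S)\le y$. □

If the demands are not prescribed, we obtain a description of all residual functions of small commodities.

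**Corollary 1.** *Let $q\ge6$. A set function is a residual function for some choice of demands at most $1/q$ if and only if it is $q$-admissible for some choice of demands.*

**Proof.** Necessity is Proposition 1. For sufficiency, move the demands into $(1/(q+1),1/q)$ while keeping their order, and apply Theorem 1. □

### 4.1. Examples

Take $n$ identical commodities of demand $0.15$, so that $q=6$. Let $0=\phi(0)\le\phi(1)\le\dots\le\phi(n)$ be any integers that increase by at most one over any six consecutive steps. By Theorem 1, there is a background over which $i$ of these commodities cost exactly $\phi(i)$ modules, for every $i\le n$.

For instance, let $\Delta$ be a positive integer and let $\phi(i)=\min\{\lceil i/6\rceil,2\Delta\}$. The first $12\Delta$ commodities require $2\Delta$ new modules, as they would on an empty arc. After that, as many further commodities as we wish to prescribe travel for free.

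The value of the configuration linear program is convex in $i$ and is at most $BP$. Take $n=24\Delta$ and compare $i=0$, $12\Delta$ and $24\Delta$. At $i=12\Delta$ the program has value at most $BP(F)+\Delta$, while $BP(F)+2\Delta$ modules are needed. This recovers the unboundedness of the configuration gap, first proved in [10].

### 4.2. An additional law for larger demands

Some lower bound on $q$ is needed in Theorem 1.

**Proposition 4.** *Let $1/3<s<s'<1/2$. Suppose that thirteen commodities of demand $s$ can be added to $F$ at no cost, and that three commodities of demand $s'$ can be added to $F$ at a cost of at most one module. Then one commodity of demand $s'$ can be added to $F$ at no cost.*

**Proof.** Pack $F$ and the thirteen added commodities into $B=BP(F)$ modules. Call an item *heavy* if its demand is at least $s$, and *light* otherwise. A module holds at most two heavy items. Let $u\ge u'$ be their demands, with $0$ for a missing item, and associate with the module the interval $[u',1-u)$. The light items of the module have total demand at most the length of this interval.

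These intervals cover $[s,s')$. Indeed, let $t\in[s,s')$. Give weight $0$ to demands at most $t$, weight $1$ to demands at least $1-t$, and weight $1/2$ to the others. Every feasible module has weight at most $1$. A module whose interval misses $t$ has weight exactly $1$. If all the intervals missed $t$, then $F$ would have weight $B$. Three commodities of demand $s'$ would raise the weight to at least $B+3/2$, contrary to the hypothesis.

Choose a minimal subcover $[u'_j,1-u_j)$, $j=1,\dots,r$, numbered from right to left. Then $1-u_1\ge s'$ and $u'_r\le s$, and $s<u'_j\le 1-u_{j+1}$ for $j<r$. No point lies in three of these intervals, so their total length is at most $2$.

In each of these $r$ modules, keep only the item $u_j$. Put the new commodity of demand $s'$ in module $1$, and put the item $u'_j$ in module $j+1$ for $j<r$. What remains unpacked is a set of light items of total demand at most $2$, and possibly one item of demand $s$.

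Merge the light items into groups of demand at most $s$ until no two groups can be merged. There are at most eleven groups, since twelve would have total demand greater than $6s>2$. At least twelve of the thirteen added commodities are still in place. Delete all thirteen, and use the freed places for the groups and, if it belongs to $F$, the remaining item. □

Consider three commodities of demand $s'$ and thirteen of demand $s$. Let $f(S)=1$ if $S$ contains one of the first three, and $f(S)=0$ otherwise. This function is $2$-admissible, but by Proposition 4 it is not a residual function. So Theorem 1 fails for $q=2$.

## 5. Set function polyhedra

### 5.1. Sections of Bin Packing polyhedra

Not every unitary step function is a residual function, since condition (ii) requires any two elements to be comparable. This restriction disappears when an element is represented by several commodities.

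**Theorem 2.** *Let $f$ be a unitary step function on $\{1,\dots,n\}$. There are disjoint sets of commodities $K_1^+,K_1^-,\dots,K_n^+,K_n^-$, each consisting of $6n$ identical commodities, and a background $F$ with the following property. For $x\in\mathbb R^n$, let $\lambda(x)$ be the vector equal to $x_i$ on $K_i^+$, to $1-x_i$ on $K_i^-$, and to $1$ on $F$. Then*
$$(x,y)\in P_f\iff(\lambda(x),\,y+BP(F))\in P_{BP}.$$

**Proof.** Give the commodities of $K_i^\pm$ the demand $s_i^\pm$, where
$$1/6>s_1^+>s_1^->\dots>s_n^+>s_n^->1/7.$$
Let $K$ be the union of these sets. In this proof, $\lambda(x)$ is restricted to $K$, and sets are identified with their incidence vectors.

Extend each $N_a$ linearly to $\mathbb R^K$. Then $\delta$ is jointly convex in its two arguments. At the threshold $s_i^+$, the count of $\lambda(x)$ is $6n(i-1+x_i)$. At $s_i^-$, it is $6ni$. Hence
$$\tfrac16\,\delta(\lambda(x),\lambda(x'))=n\max_i(x_i-x_i')^+\ \ge\ \sum_i(x_i-x_i')^+. \tag{2}$$
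For $X\subseteq K$, put
$$g(X)=\min_{T\subseteq\{1,\dots,n\}}\Bigl(f(T)+\bigl\lceil\delta(X,\lambda(x^T))/6\bigr\rceil\Bigr).$$
By Proposition 2(b) and Theorem 1, $g=BP_F$ for some background $F$. It remains to prove that $(x,y)\in P_f$ if and only if $(\lambda(x),y)\in P_g$.

The forward implication holds because $\lambda$ is affine and $g(\lambda(x^T))\le f(T)$.

Conversely, let $(\lambda(x),y)\in P_g$. Then $x\in[0,1]^n$, and there is a random set $X$ with mean $\lambda(x)$ and $\mathbb E\,g(X)\le y$. Let $T$ attain the minimum in $g(X)$, and put $x'=\mathbb E\,x^T$. Convexity and (2) give
$$y\ge\mathbb E f(T)+\sum_i(x_i-x_i')^+.$$
Modify $T$ at random so that its mean becomes $x$. If $x_i<x_i'$, we only delete $i$, which does not increase $f$. If $x_i>x_i'$, we insert $i$ with total probability $x_i-x_i'$, and an insertion increases $f$ by at most one. The resulting set $T'$ has mean $x$ and satisfies $\mathbb E f(T')\le y$. Thus $(x,y)\in P_f$. □

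Substituting $(\lambda(x),y+BP(F))$ into the facet inequalities of $P_{BP}$ gives a complete description of the full dimensional polyhedron $P_f$. Therefore every facet inequality of every polyhedron considered in [1] is obtained, up to scaling, by such a substitution in a facet inequality of a Bin Packing polyhedron.

### 5.2. Bin packing with conflicts

The authors of [1] also propose a variant in which specified pairs of commodities may not share a module. Let $BPC$ be the corresponding function. Here the unitary step property is the only law. The proof is independent of Theorem 1 and uses the rigidity of colourings of products of complete graphs, an idea due to Greenwell and Lovász [16].

**Theorem 3.** *A function $f$ on $E=\{1,\dots,n\}$ has the form $S\mapsto BPC(F\cup S)-BPC(F)$, for some background, demands and conflicts, if and only if it is unitary step.*

**Proof.** *Necessity* is clear.

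*Sufficiency.* Put $d=2^n$, take an integer $B>n+2(n+1)d^2$, and put $B_T=B+f(T)$. Let
$$F=\prod_{T\subseteq E}\{1,\dots,B_T\}.$$
Choose the demands so small that capacity plays no role. The conflicts are as follows.

- Two elements of $F$ conflict if they differ in every coordinate.
- Any two elements of $E$ conflict.
- Elements $i\in E$ and $u\in F$ conflict if $u_T\ne i$ for every $T\ni i$.

Given $S$, put each $u\in F$ in module $u_S$ and each $i\in S$ in module $i$. This shows that $BPC(F\cup S)\le B+f(S)\le B+n$.

Now take an optimal packing of $F\cup S$, and call the nonempty intersections of its modules with $F$ *classes*. If all members of a class have the value $c$ in coordinate $T$, choose one such pair $(T,c)$ as its *label*.

An unlabelled class is covered by at most $d^2$ sets, each defined by fixing two distinct coordinates. To see this, fix a member $u$, and for each $T$ a member $u^T$ that differs from $u$ in coordinate $T$. Every member agrees with $u$ in some coordinate $T$, and then agrees with $u^T$ in another coordinate.

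Let $A_T$ be the set of values $c\le B_T$ for which $(T,c)$ is not a label. Suppose that all the sets $A_T$ are nonempty, and let $a_1\le a_2$ be their two smallest sizes. There are at most $B+n$ classes. So at most $n+a_1\le(n+1)a_1$ classes are unlabelled. Also $2B-a_1-a_2\le B+n$, which gives $a_2\ge(B-n)/2$.

The box $\prod_TA_T$ is covered by unlabelled classes, and each of them covers at most a fraction $d^2/(a_1a_2)$ of it. Hence $a_2\le(n+1)d^2$, contrary to the choice of $B$.

Thus there is a set $T$ for which every pair $(T,c)$, $c\le B_T$, is a label. At most $n$ classes have no label of this form. Together they are covered by at most $nd^2$ sets, each fixing a coordinate other than $T$.

Since $B>n+nd^2$, for every $c\le B_T$ we can choose $u\in F$ outside these sets, with $u_T=c$ and all other coordinates greater than $n$. The class of $u$ has label $(T,c)$, and $u$ conflicts with every $i\notin T$. We have found $B_T$ modules containing no element of $S\setminus T$. The elements of $S\setminus T$ need distinct modules, so
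$$BPC(F\cup S)\ge B+f(T)+|S\setminus T|\ge B+f(S).\qquad\square$$

## 6. Consequences for the UNACND problem

In this section, we make a directed graph bi-directed by adding reverse arcs of *prohibitive* cost. This means a cost greater than that of some solution avoiding these arcs, so that no optimal solution uses them.

### 6.1. Simulating other network design problems

A *set function design problem* consists of a directed graph, commodities $1,\dots,n$ that each have a path from origin to destination, arc costs $c_e\ge0$, and monotone functions $f_e:2^{\{1,\dots,n\}}\to\mathbb Z_+$ with $f_e(\emptyset)=0$. One path is chosen for each commodity so as to minimize $\sum_ec_ef_e(S_e)$. The functions need not be unitary step or subadditive.

**Theorem 4.** *For every set function design problem, there are a constant $\Gamma$ and a UNACND instance with the following properties. The network is obtained by subdividing each arc into three and adding prohibitive reverse arcs. Each commodity $i$ is replaced by a set $K_i$ of identical commodities with the same ends, and background commodities are added. Any solution of cost $\zeta$ of the original problem gives a UNACND solution of cost $\Gamma+\zeta$, by routing each $K_i$ along the path of $i$. The two optimal values differ by exactly $\Gamma$.*

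**Proof.** Let $\rho$ be an integer bounding the number of paths of any commodity, and let $\Phi$ be the largest value of any $f_e$. Choose $1/6>s_1>\dots>s_n>1/7$. Let $K_i$ consist of
$$M_i=\rho\,(6\Phi+1+M_1+\dots+M_{i-1})$$
commodities of demand $s_i$, and write $K(T)=\bigcup_{i\in T}K_i$. For a set $X$ of these commodities, put
$$g_e(X)=\min_T\bigl(f_e(T)+\lceil\delta(X,K(T))/6\rceil\bigr),\qquad \tau(X)=\{i:|X\cap K_i|\ge M_i/\rho\}.$$

We claim that $g_e(X)\ge f_e(\tau(X))$. If $T\supseteq\tau(X)$, the term of $T$ is at least $f_e(\tau(X))$ by monotonicity. If some $i$ lies in $\tau(X)\setminus T$, then
$$N_i(X)-N_i(K(T))\ge M_i/\rho-(M_1+\dots+M_{i-1})>6\Phi,$$
and the term exceeds $\Phi$. This proves the claim. In particular, $g_e(K(S))=f_e(S)$.

By Proposition 2(b) and Theorem 1, $g_e$ is the residual function of a background $F_e$. Give the middle third of arc $e$ the cost $c_e$, and give the two outer thirds cost $0$. The commodities of $F_e$ go from the tail of the middle arc to its head. Without reverse arcs, this arc is their only path.

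Put $\Gamma=\sum_ec_e\,BP(F_e)$. The assertion about solutions follows from $g_e(K(S))=f_e(S)$.

Conversely, take an optimal UNACND solution, and let $X_e$ be the set of commodities of $\bigcup_iK_i$ on the middle arc of $e$. For each $i$, some path carries at least $M_i/\rho$ commodities of $K_i$. Route $i$ along that path. Then $S_e\subseteq\tau(X_e)$, so $f_e(S_e)\le g_e(X_e)$ for every $e$. This solution costs at most the UNACND optimum minus $\Gamma$. □

### 6.2. Strength of the arc inequalities

Consider the valid inequalities $\pi x\le\pi_0y+p$ of $P_{BP}$. Let $\mathcal I_r$ be the family of those for which $p=0$ or $\pi$ has at most $r$ distinct entries.

The case $p=0$ includes the capacity constraint and all inequalities given by dual feasible functions [17]. Together, the inequalities with $p=0$ imply the configuration bound. For $r\ge2$, the other case includes all Min Set inequalities.

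Min Set I inequalities determine $BP$ exactly at integer points [1]. An instance with a large configuration gap therefore does not by itself give a gap for $\mathcal I_r$.

**Theorem 5.** *For all positive integers $r$ and $\Delta$, there is a UNACND instance on four nodes with the following properties. Two arcs have cost $1$, and all other costs are zero or prohibitive. The linear program consisting of flow conservation and of $\mathcal I_r$ on every arc has value at least $2\Delta$ below the integer optimum.*

**Proof.** Put $n=96r(\Delta+2)$ and $M=24(\Delta+1)$. Let $E=\{1,\dots,n\}$ have strictly increasing demands in $(0.15,1/6)$, and let $Y$ consist of $2M$ commodities of demand $0.15$. Put $\gamma_i=(n+i)/(12n)$. For $S\subseteq E$ and $X\subseteq Y$, define
$$g(S\cup X)=\Bigl\lceil\gamma(S)+\tfrac1{12}\min\{|X|,M\}\Bigr\rceil .$$
The numbers $\gamma_i$ increase and lie in $(1/12,1/6]$, so $g$ is $6$-admissible. Let $F_0$ be a background with residual function $g$, and put $B_0=BP(F_0)$.

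Choose $Y'\subseteq Y$ with $|Y'|=M$. Put $F=F_0\cup Y'$ and $B=B_0+M/12$. Then
$$BP(F\cup S)=B+\lceil\gamma(S)\rceil,\qquad S\subseteq E. \tag{3}$$

The nodes are $o,v_1,v_2,d$. For $\ell=1,2$, the arc $(o,v_\ell)$ has cost $1$, the arc $(v_\ell,d)$ has cost $0$, and a copy of $F$ goes from $o$ to $v_\ell$. The commodities of $E$ go from $o$ to $d$. By (3), the integer optimum is at least $2B+\gamma(E)$.

Send half of each commodity of $E$ along each of its two paths. Put $y=n$ on the two free arcs and $y=0$ on the reverse arcs. These arcs then carry points of $P_{BP}$. On the arc $(o,v_\ell)$, the flow vector $\bar x$ equals $1$ on its own copy of $F$, $1/2$ on $E$, and $0$ elsewhere. On this arc, put
$$\bar y=B+\gamma(E)/2-\Delta.$$
It suffices to show that $(\bar x,\bar y)$ satisfies $\mathcal I_r$. A valid inequality has $\pi_0\ge0$. If $\pi_0=0$, it holds on the whole unit cube. We may thus assume that $\pi_0=1$.

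*Case 1: $\pi$ has at most $r$ distinct entries.* Partition $E$ into $r$ parts, possibly empty, on each of which $\pi$ is constant. Form a random set $S$ as follows. From a part of size $\nu$, take the $\lfloor\nu/2\rfloor$ smallest indices. If $\nu$ is odd, also take the middle index with probability $1/2$. Then $\mathbb E\,\pi(F\cup S)=\pi\bar x$.

In this part, the $\gamma$-weight of the $\lfloor\nu/2\rfloor$ largest indices exceeds that of the $\lfloor\nu/2\rfloor$ smallest by at least
$$\frac{\lfloor\nu/2\rfloor\lceil\nu/2\rceil}{12n}\ge\frac{\nu^2-1}{48n}.$$
The squares of the part sizes sum to at least $n^2/r$. Therefore
$$\mathbb E\,\gamma(S)\le\frac{\gamma(E)}2-\frac{n^2/r-r}{96n}\le\frac{\gamma(E)}2-\Delta-1.$$
Validity and (3) give $\pi\bar x-p\le B+\mathbb E\,\gamma(S)+1\le\bar y$.

*Case 2: $p=0$.* Every feasible module has $\pi$-weight at most $1$. Define $\pi'$ to equal $\pi$ on $F_0\cup E$, and to equal the average of $\pi$ over $Y'$ on every element of $Y$.

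A feasible module drawn from $F_0\cup E\cup Y$ contains at most six elements of $Y$. Replacing them by a uniformly random subset of $Y'$ of the same size shows that its $\pi'$-weight is at most $1$. Hence $\pi'(X)\le BP(X)$ for every $X\subseteq F_0\cup E\cup Y$. It follows that
$$\pi\bar x=\frac{\pi'(F_0)+\pi'(F_0\cup E\cup Y)}2\le B_0+\frac{M}{24}+\frac{\gamma(E)+1}{2}\le\bar y.\qquad\square$$

## 7. Concluding remarks

For commodities that use at most a sixth of a module, Corollary 1 identifies the class of set functions that bin packing produces over a fixed background. Theorems 2 and 3 show that the general polyhedra introduced in [1] all occur inside the arc-set polyhedra of that paper, as sections without conflicts and as faces with conflicts. A complete description of all Bin Packing polyhedra would therefore describe the polyhedra of all unitary step functions.

Three questions remain open.

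1. Theorem 1 holds for $q\ge6$ and fails for $q=2$. We do not know whether it holds for $q=3,4,5$.
2. We do not have a characterization for prescribed demands spread over several of the intervals $(1/(q+1),1/q)$.
3. In Section 3, each generation of the tree can be exponentially larger than the previous one, so our bound on the size of the background is a tower of exponentials. The examples of Section 4.1 and the upper bound of [8] show that exponential size is sometimes necessary. We do not know whether a background of elementary size always suffices.
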